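# Hub Clusters: The Exact Limit of Fine-Grained Supervision as a Remedy for Feature Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

On $k$ orthogonal Gaussian clusters in $\mathbb R^d$, Li, Pan, Lyu and Li (2025) proved that gradient descent with binary labels averages the cluster features and has robust radius $O(\sqrt{d/k})$. With cluster labels it attains the optimal radius $\Theta(\sqrt d)$. We determine how far the second result extends when the cluster centers have pairwise cosines at most $\epsilon$ in absolute value. For $1/k\ll\epsilon\ll1/\log k$, the worst-case radius after long training is $(1+o(1))\sqrt{d/(\epsilon k)}$. The loss is caused by *hub* clusters, whose neurons learn the negative average of other clusters' features. Adding two hubs to an exactly orthogonal family already costs a factor $k^{1/4}$, on almost every test point. We also locate the onset: for $\epsilon=k^{-\alpha}$, the network is first optimally robust, and the loss occurs after $\exp(\Theta(k^\alpha\log k))$ units of training time. Finally, for any small constant $\epsilon$ we give a distribution on which the two kinds of supervision exchange roles. Binary labels give radius $\Omega(\sqrt d)$, and cluster labels give $O(\sqrt{d/k})$ after polynomial time. All results concern finite-time gradient descent on noisy samples.

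## 1 Introduction

Neural networks with excellent test accuracy can often be fooled by small input perturbations (Szegedy et al., 2014). One explanation points to the training algorithm. On clustered data, gradient methods select non-robust networks even though robust ones fit the same data (Vardi et al., 2022; Frei et al., 2023).

Li et al. (2025) identified a mechanism and proposed a remedy. With binary labels, each neuron learns the average of the cluster centers in its class, which they call *feature averaging*. When each cluster has its own label, each neuron learns one center, and the induced binary classifier is optimally robust. Both theorems assume exactly orthogonal centers, an assumption adopted there as a simplification.

It is natural to expect that the remedy only needs well-separated clusters. If all cosines are at most $0.01$, the network with one center per neuron still has a large margin and is still optimally robust. We show that gradient descent need not stay near this network. Cross-entropy training keeps the *total* squared weight norm small, whereas an adversary can exploit the *largest* weight vector. Correlations of size $\epsilon$ add about $\epsilon k$ to the total, and we construct distributions on which one class receives nearly all of this excess.

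Our contributions are as follows.

1. (Section 4.1) We construct clusters with cosines at most $\epsilon$ on which fine-grained training has nearly zero robust accuracy at radius $O(\sqrt{d/(\epsilon k)})$ (Theorem 4.1).
2. (Section 4.2) We prove a matching guarantee for all configurations, including the leading constant, and show that early stopping preserves optimal robustness (Theorems 4.3 and 4.4). Fine-grained supervision is guaranteed to remain optimally robust if and only if $\epsilon=O(1/k)$.
3. (Section 4.3) We give a distribution on which refining the labels shrinks the robust radius by a factor $\Omega(\sqrt k)$. This is the same factor that refinement gains on orthogonal clusters (Theorem 4.5).

## 2 Related Work

**Implicit Bias and Robustness.** Frei et al. (2023) prove non-robustness of binary ReLU networks for cosines of order $1/k$. Min and Vidal (2024) propose polynomial ReLU activations as a different remedy on orthogonal clusters. Soudry et al. (2018) show that linear softmax training converges in direction to the hard-margin multi-class SVM of Crammer and Singer (2001). It is known that this SVM need not maximize distances to the decision boundary (Tatsumi and Tanino, 2014), and that cross-entropy can give poor margins on low-rank features (Nar et al., 2019). We are not aware of an earlier sharp bound on this loss in terms of the correlations, or on the time at which it appears.

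**Label Granularity.** Sanyal et al. (2020) found experimentally that fine labels improve robustness on coarse tasks. Qian et al. (2020) found the opposite trend under adversarial training. Theorem 4.5 gives a provable case of harm under standard training. Our early-stopping result resembles the robust overfitting that Rice et al. (2020) observed in adversarial training.

**Comparisons with Li et al. (2025).** We keep their networks, losses, binary readout and noise level, and we work inside their hyper-parameter range. There are three differences. (1) The centers may be correlated. (2) Training time has no upper limit, whereas they require $T\le\exp(\tilde O(\sqrt k))$. (3) Their proof shows that all loss derivatives stay nearly equal. We instead use convex comparison inequalities, as Ji and Telgarsky (2019) do for logistic regression. We also borrow the logarithmically growing reference point of Soudry et al. (2018), the comparison with an earlier iterate of Shamir and Zhang (2013), and the signed weight decomposition used by Li et al. (2025).

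## 3 Problem Setup

**Notations.** Throughout, $k$ is even and sufficiently large, and $o(1)$ refers to $k\to\infty$. The letters $c,C$ denote positive constants that may change between lines, and $c_0$ is a sufficiently small absolute constant. We call an accuracy *nearly perfect* if it is at least $1-e^{-\Omega(d^{1/5})}$, and *nearly zero* if it is at most $e^{-\Omega(d^{1/5})}$.

### 3.1 Data Distribution

**Definition 3.1 (Coherent Clusters).** Let $u_1,\dots,u_k\in\mathbb R^d$ be unit vectors, and let $J_+,J_-$ partition $[k]$. To draw a sample, choose $j\in[k]$ uniformly, set $x=\sqrt d\,u_j+\xi$ with $\xi\sim\mathcal N(0,I_d)$, and give it the label $y$ for which $j\in J_y$. The distribution is *$\epsilon$-coherent* if $|u_j\cdot u_l|\le\epsilon$ for all $j\ne l$. We always take $1/k\le\epsilon\le c_0$.

**Definition 3.2 (Stars).** Let $\epsilon\ge3/k$ and $\phi=\sqrt{1-\epsilon^2}$. A *star* consists of a *hub* $u_o$ and $N$ *spokes*
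$$u_j=\epsilon u_o+\phi v_j .$$
Here the private features $v_j$ are unit vectors orthogonal to $u_o$, with $v_j\cdot v_l=-\frac{1-\epsilon}{N-1}$ for $j\neq l$.

- The *two-star distribution* has two mutually orthogonal stars with $N=k/2-1$, one for each binary label.
- The *one-star distribution* has a single star with $N=k-1$, and any partition with $|J_+|=|J_-|$.

The Gram matrix of the $v_j$ has eigenvalues $\epsilon$ and $1+\frac{1-\epsilon}{N-1}$, so these vectors exist. They satisfy
$$v_j\cdot\sum_l v_l=\epsilon,\qquad \Big\|\sum_l v_l\Big\|^2=\epsilon N. \tag{1}$$
Two spokes of one star have inner product $\epsilon^2-\phi^2\frac{1-\epsilon}{N-1}\in[\epsilon^2-3/k,\epsilon^2]$. Both distributions are therefore $\epsilon$-coherent. This inner product increases with $\epsilon$ and vanishes at a value $\epsilon_*=(1+o(1))N^{-1/2}$.

### 3.2 Neural Network Learner

**Multi-Class Network.** Following Li et al. (2025), the network has $k$ heads
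$$f_j(x)=\frac1h\sum_{r=1}^h\mathrm{ReLU}(w_{j,r}\cdot x),\qquad p_j(x)=\frac{e^{f_j(x)}}{\sum_l e^{f_l(x)}}.$$
Given $n$ samples $x_i$ with cluster labels $c(i)$, we run gradient descent with step size $\eta$ on $-\frac1n\sum_i\log p_{c(i)}(x_i)$, using $\mathrm{ReLU}'(z)=\mathbb 1(z\ge0)$. A neuron is *active* on an input if its pre-activation is nonnegative. The binary prediction is the sign of $\sum_{j\in J_+}p_j-\sum_{j\in J_-}p_j$. The *robust accuracy at radius $\delta$* is the probability that this prediction is correct on the whole Euclidean ball of radius $\delta$ around a fresh sample.

**Assumption 3.3 (Hyper-Parameters).** We assume $d\ge k^{10}$, $k^7\le n\le\exp(O(\log^2d))$, $\eta\le d^{-2}$ and $h=O(1)$. Each neuron initially has norm at most $2\eta k^{-5}\sqrt d$.

We measure time logarithmically, by
$$\lambda_T=\log(k^2+sT),\qquad\text{where } s=\frac{\eta d}{kh}\ge\eta .$$

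Correlated clusters can switch a neuron off at the first step. The next assumption excludes this separate way of failing.

**Assumption 3.4 (Initialization).** Each neuron of head $j$ is initially active on at least a fraction
$$\beta_j=k^{-2}+\frac4k\sum_{l\ne j}\max(u_j\cdot u_l,0)$$
of the training points of cluster $j$.

**Remark 3.5.** Since $\beta_j\le1/2$, Assumption 3.4 holds for zero initialization, and for any initialization after flipping the signs of some neurons. The Gaussian initialization $\mathcal N(0,\sigma_w^2I_d)$ of Li et al., with $\sigma_w\le\eta k^{-5}$, satisfies both assumptions with probability $1-o(1)$ for orthogonal clusters and for stars with $\epsilon\le\epsilon_*$ (Lemma A.3).

## 4 Main Results

Assumptions 3.3 and 3.4 are in force for the multi-class network. Each theorem holds with probability $1-o(1)$ over the training set, simultaneously for all the stated $T$.

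### 4.1 Hub Clusters Provably Bring Feature Averaging Back

**Theorem 4.1.** There is a constant $C$ with the following property. Train the multi-class network on the two-star distribution with $3/k\le\epsilon\le c_0$. Whenever $\lambda_T\ge C\epsilon^{-1}\log k$, and in particular for all $T\ge\eta^{-1}k^{C/\epsilon}$:

1. Clean accuracy is nearly perfect.
2. For each hub $o$ and each $r$, the vector $\sqrt d\,w^{(T)}_{o,r}/\lambda_T$ equals
$$u_o-\phi^{-1}\sum_{j\text{ spoke of }o}v_j$$
up to relative error $O\big(\sqrt{\log k/(\epsilon\lambda_T)+1/k}\big)$.
3. Robust accuracy at radius $C\sqrt{d/(\epsilon k)}$ is nearly zero.

By (1), the sum in item 2 is longer than the hub's own feature by a factor $\Theta(\sqrt{\epsilon k})$. The attack in item 3 uses one fixed perturbation for each binary class.

**Remark 4.2 (Two Extra Clusters Suffice).** At $\epsilon=\epsilon_*$, the $k-2$ spokes are exactly orthogonal. The distribution is then that of Li et al. with two clusters added, and all cosines are $O(k^{-1/2})$. Their algorithm, with its Gaussian initialization, has nearly zero robust accuracy at radius $O(k^{-1/4}\sqrt d)$ after $\eta^{-1}\exp(O(\sqrt k\log k))$ steps.

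### 4.2 No Configuration Is Worse, and Early Stopping Preserves Robustness

**Theorem 4.3.** Train the multi-class network on any $\epsilon$-coherent distribution with $1/k\le\epsilon\le c_0/\log k$. Write $\epsilon=k^{-\alpha}$. Whenever $\lambda_T\ge4\log k$:

1. If $\lambda_T\le c_0\epsilon^{-1}\log(1/\epsilon)$, robust accuracy at radius $\sqrt d/60$ is nearly perfect.
2. For every such $T$, with no upper limit, robust accuracy at radius $c\sqrt{\alpha d/(\epsilon k)}$ is nearly perfect.

Thus the radius $\Omega(\sqrt d)$ persists for all time when $\epsilon=O(1/k)$, and Theorem 4.1 shows that it can fail whenever $\epsilon k\to\infty$. For fixed $\alpha\in(0,1)$, the two theorems give the following worst-case radii.

| Training time | Worst-case robust radius |
|---|---|
| $4\log k\le\lambda_T\le c_0\alpha k^\alpha\log k$ | $\Theta(\sqrt d)$ |
| $\lambda_T\ge Ck^\alpha\log k$ | $\Theta(k^{-(1-\alpha)/2}\sqrt d)$ |

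At late times, the star is extremal even in the leading constant.

**Theorem 4.4.** Suppose that $\epsilon k\to\infty$, $\epsilon\le c_0/\log k$ and $\epsilon\lambda_T/\log k\to\infty$. Fix $a\in(0,1)$.

1. On every $\epsilon$-coherent distribution, robust accuracy at radius $(1-a)\sqrt{d/(\epsilon k)}$ is $1-o(1)$.
2. On the one-star distribution, robust accuracy at radius $(1+a)\sqrt{d/(\epsilon k)}$ is at most $1/2+o(1)$.

### 4.3 Fine-Grained Supervision Can Reduce Robustness

The binary network of Li et al. (2025) is
$$f(x)=\frac1m\sum_{y=\pm1}\sum_{r=1}^m y\,\mathrm{ReLU}(w_{y,r}\cdot x+b_{y,r}),\qquad m=O(k).$$
Its weights and biases are trained by gradient descent on the logistic loss. We impose Assumption 3.3, counting the bias in the norm of a neuron. We also assume that neuron $(y,r)$ is initially active on at least half of the training points with label $y$. Zero initialization qualifies for both networks.

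**Theorem 4.5.** Fix a constant $\epsilon\in(0,c_0]$ and consider the two-star distribution.

1. With binary labels, robust accuracy at radius $c\epsilon^4\sqrt d$ is nearly perfect for every $T\ge1$.
2. With cluster labels, robust accuracy at radius $C\sqrt{d/(\epsilon k)}$ is nearly zero for every $T\ge\eta^{-1}k^{C/\epsilon}$.

## 5 Analysis of Training Dynamics

This section outlines the argument. The appendices contain complete proofs.

**Why the Hub Grows.** Consider noiseless unit inputs and require margin one. If the hub uses the weight $u_o$, it outputs $\epsilon$ on each spoke. All $N$ spoke heads must then grow by a factor $1+\epsilon$, which costs about $2\epsilon N$ in squared norm. By (1), the hub can instead cancel all these outputs by subtracting $\phi^{-1}\sum_jv_j$, at a cost of about $\epsilon N$. The second option is cheaper, and it puts almost the whole cost in one head.

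**Key Technique 1: Neurons Stay Active.** While each neuron is active on its own cluster, gradient descent is a subgradient method for a convex function. We show that this holds forever (Proposition B.6). Early in training, a head with small output on its own cluster also has small output elsewhere, so its own cluster dominates its gradient. Later, the small loss keeps it active.

**Key Technique 2: Tracking a Reference Network.** Suppose a reference network $U$ has margin nearly one and a dual certificate of near-optimality. Then the iterates stay close to $\lambda_TU$ (Lemma B.7). For stars, an exact certificate identifies the hub weights and gives the attack. For arbitrary centers, the choice $U_j=u_j$ bounds the total squared deviation by about $\epsilon k\lambda_T^2$, which gives the matching guarantee.

## 6 Conclusion

Fine-grained supervision guarantees optimal robustness at all late times exactly up to correlations of order $1/k$. Beyond that scale, a hub cluster can reduce the radius to $\sqrt{d/(\epsilon k)}$, and fine labels can be much worse than binary ones. Our proofs leave two cases open. The general guarantee requires $\epsilon\le c_0/\log k$. For stars with $\epsilon>\epsilon_*$, we cover zero and sign-corrected initializations, but not the unmodified Gaussian one.

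## Appendix A: Preliminary Properties

### A.1 Rescaling and Notation

Divide inputs by $\sqrt d$ and multiply weights by $\sqrt d$. Logits are unchanged, and radii are divided by $\sqrt d$. Now $x_i=u_{c(i)}+\zeta_i$ with $\zeta_i\sim\mathcal N(0,I_d/d)$. Let $I_j$ index the samples of cluster $j$, and let $\bar x_j$ be their mean. Put $\omega=k/n$ and $\nu=k^{-4}$. Superscripts denote time.

Assumption 3.3 gives $s\le k^{-11}$ and $\|w^0_{j,r}\|\le sk^{-3}$. The update is $W^{t+1}=W^t+sD^t$, where
$$D_{j,r}=\omega\sum_i\big(\mathbb 1(c(i)=j)-p_j(x_i)\big)\,\mathbb 1(w_{j,r}\cdot x_i\ge0)\,x_i .$$

For weight arrays we use the inner product $\langle W,W'\rangle=\frac1h\sum_{j,r}w_{j,r}\cdot w'_{j,r}$, and likewise for a single head $W_j$. Then $f_j$ is $\|W_j\|$-Lipschitz. A list of vectors $U=(U_j)$ is identified with the array in which every neuron of head $j$ equals $U_j$. Let $U^\circ=(u_j)$. Define
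$$\bar w_j=\frac1h\sum_rw_{j,r},\quad q_j=\bar w_j\cdot u_j,\quad M_j=\max_{i\notin I_j}f_j(x_i),\quad \mathrm{mar}(W)=\min_{j\ne l}\big(q_j-f_l(u_j)\big).$$
The sizes of the gradient terms are measured by
$$a_j=\omega\sum_{i\in I_j}(1-p_j(x_i)),\qquad b_j=\omega\sum_{i\notin I_j}p_j(x_i),\qquad G=\sum_ja_j=\sum_jb_j .$$
Their running sums are $A_j^t=s\sum_{0\le t'<t}a_j^{t'}$ and $B_j^t=s\sum_{0\le t'<t}b_j^{t'}$.

### A.2 Properties of the Data and the Initialization

**Proposition A.1.** With probability $1-o(1)$, for all $i\ne i'$ and all $j$,
$$|\zeta_i\cdot u_j|\le\nu,\quad|\zeta_i\cdot\zeta_{i'}|\le\nu,\quad\|\zeta_i\|\le1.1,\quad0.9\le\omega|I_j|\le1.1,\quad\|\bar x_j-u_j\|\le2k^{-3}.$$

*Proof.* The cluster sizes follow from Chernoff bounds. The two norm bounds follow from $\chi^2$ tails, since $\bar x_j-u_j$ has covariance $I_d/(d|I_j|)$ and $|I_j|\ge0.9k^6$. For fixed $v$ with $\|v\|\le1.1$, the event $|\zeta_i\cdot v|>\nu$ has probability $e^{-\Omega(d\nu^2)}$, and $d\nu^2\ge d^{1/5}$. A union bound finishes the proof. $\square$

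We work on this event from now on. It gives $\|x_i\|\le2$. Within a cluster, $x_i\cdot x_{i'}\ge1-3\nu$. Across clusters, $x_i\cdot x_{i'}$ is within $3\nu$ of $u_{c(i)}\cdot u_{c(i')}$, so its absolute value is at most $2\epsilon$.

We record three consequences of the definitions. First,
$$a_j+b_j\le G\le k,\qquad\|D_{j,r}\|\le2(a_j+b_j),\qquad\|D\|\le3G,\qquad\|w^1_{j,r}\|\le3sk. \tag{2}$$
Second, each neuron has a decomposition
$$w^t_{j,r}=w^0_{j,r}+\sum_i\sigma_ix_i. \tag{3}$$
The coefficients with $i\in I_j$ are nonnegative and sum to at most $A_j^t$. The others are nonpositive, and their absolute values sum to at most $B_j^t$. Third, since all logits are nonnegative,
$$p_j(x_i)\le\frac{e^{f_j(x_i)}}{k-1}\big(1-p_{c(i)}(x_i)\big)\qquad\text{for }i\notin I_j. \tag{4}$$

Call step $t$ *live* if $w^t_{j,r}\cdot x_i\ge0$ for all $j$, $r$ and $i\in I_j$.

**Lemma A.2.** Step 1 is live.

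*Proof.* Initially $p_j(x_i)\le2/k$ for all $i,j$. For $i\in I_j$, Assumption 3.4 gives
$$\frac{w^1_{j,r}\cdot x_i}{s}\ge0.8\beta_j-\frac{2.2}k\sum_{l\ne j}\max(u_j\cdot u_l,0)-6\nu-2k^{-3}>0.\qquad\square$$

**Lemma A.3.** Gaussian initialization with $0<\sigma_w\le\eta k^{-5}$ satisfies Assumptions 3.3 and 3.4 with probability at least $1-o(1)-C\sqrt{\log k}\sum_j\beta_j$. For orthogonal clusters, and for stars with $\epsilon\le\epsilon_*$, we have $\sum_j\beta_j=O(k^{-1/2})$.

*Proof.* The norm condition is a $\chi^2$ tail bound. Given $w$, each sample of cluster $j$ activates it independently with probability $\Phi(Z)$. Here $\Phi$ is the normal distribution function and $Z=\sqrt d\,w\cdot u_j/\|w\|$.

The spherical cap bound (Ball, 1997, Lemma 2.2) gives $\Pr(Z\le-z)\le e^{-z^2/2}$ for $z\ge0$. Also $e^{-z^2/2}\le C(1+z)\Phi(-z)$. Since $\beta_j\ge k^{-2}$, it follows that $\Pr(\Phi(Z)\le2\beta_j)\le C\beta_j\sqrt{\log k}$. If $\Phi(Z)>2\beta_j$, the active fraction is below $\beta_j$ with probability at most $e^{-\beta_j|I_j|/4}$. Now sum over neurons.

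For the stars in question, only hub–spoke inner products are positive. Hence $\sum_j\beta_j\le8\epsilon_*+1/k$. For orthogonal clusters the sum is $1/k$. $\square$

### A.3 Reference Networks

Call $U=(U_j)$ a *$\gamma$-reference* if $1/2\le\gamma\le1$, $\|U\|^2\le2k$, and the following hold:

- **(P)** $U_{c(i)}\cdot x_i-\mathrm{ReLU}(U_l\cdot x_i)\ge\gamma$ for all $i$ and all $l\ne c(i)$.
- **(D)** $\langle W,U\rangle\ge\mathrm{mar}(W)\|U\|^2$ for all $W$.

**Lemma A.4.** For any $\epsilon$-coherent distribution, $U^\circ$ is a $(1-\epsilon-2\nu)$-reference. For a star distribution, define within each star
$$U^\star_j=v_j/\phi\ \text{ for spokes},\qquad U^\star_o=u_o-\phi^{-1}\sum_jv_j .$$
Then $U^\star$ is a $(1-k^{-2})$-reference. Moreover, $\|U_o^\star\|^2=1+\epsilon N/\phi^2$, and $U^\star_l\cdot U^\star_o\le0$ for $l\ne o$.

*Proof.* For $U^\circ$, (P) is immediate, and (D) follows from $q_j\ge\mathrm{mar}(W)$.

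For $U^\star$, equation (1) gives $U_o^\star\cdot u_j=\epsilon-\epsilon=0$ for each spoke $j$ of $o$. It also gives the last two assertions. Further, $U^\star_j\cdot u_j=1$ for every cluster $j$, and $U^\star_l\cdot u_j\le0$ for all $l\ne j$. Since $v_j=(u_j-\epsilon u_o)/\phi$, we have $|U^\star_l\cdot\zeta_i|\le2k\nu$ for all $l,i$. This proves (P).

One star contributes to $\langle W,U^\star\rangle$ exactly
$$\bar w_o\cdot u_o+\phi^{-2}\sum_j\Big[(\bar w_j-\bar w_o)\cdot u_j+\epsilon(\bar w_o-\bar w_j)\cdot u_o\Big].$$
Each inner product here is at least $\mathrm{mar}(W)$, because $f_l(x)\ge\max(0,\bar w_l\cdot x)$. The coefficients sum to $1+N(1+\epsilon)/\phi^2$. This equals the star's contribution to $\|U^\star\|^2$, and it is at most $2(N+1)$. This proves (D) and the norm bound. $\square$

## Appendix B: Proof for Section 4: Training Dynamics

Define the convex function
$$L(W)=\omega\sum_i\log\Big(1+\sum_{l\ne c(i)}e^{f_l(x_i)-\bar w_{c(i)}\cdot x_i}\Big).$$
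Write $L^t=L(W^t)$. At a live step, $-D^t$ is a subgradient of $L$ for $\langle\cdot,\cdot\rangle$, and $G^t\le L^t$. Hence, for every $V$,
$$\|W^{t+1}-V\|^2-\|W^t-V\|^2\le-2s\big(L^t-L(V)\big)+9s^2(G^t)^2\le-sL^t+2sL(V). \tag{5}$$

### B.1 Estimates While the Neurons Are Active

In this subsection we assume that steps $1,\dots,T$ are live. We write $\lambda=\lambda_T$, and $t$ ranges over $1,\dots,T$ unless stated otherwise. Note that $e^\lambda\ge k^2$ and $sTe^{-\lambda}\le1$.

**Lemma B.1 (Growth).** We have $\|W^t\|\le7\sqrt k\lambda$ for $t\le T+1$. Also
$$s\sum_{t=1}^TL^t\le10k\lambda^2,\qquad S:=s\sum_{t=0}^TG^t\le15k\lambda .$$

*Proof.* By (P), $L(3\lambda U^\circ)\le k^2e^{-2\lambda}\le e^{-\lambda}$. Summing (5) with $V=3\lambda U^\circ$ gives the first two claims. At a live step, $\langle D^t,U^\circ\rangle\ge(1-\epsilon-2\nu)G^t\ge G^t/2$. Therefore $S\le sk+2\sqrt k\,\|W^{T+1}-W^1\|\le15k\lambda$. $\square$

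In particular, $A_j^t+B_j^t\le S$. Liveness gives $\bar w^t_j\cdot\bar x_j\ge0$, so also $q^t_j\ge-k^{-2}\lambda$.

**Lemma B.2 (Noise).** At step $t$, we have $\|w_{j,r}-\bar w_j\|\le k^{-3}\lambda$. Moreover,
$$w_{j,r}\cdot x_i\ge q_j-k^{-2}\lambda\quad(i\in I_j),\qquad w_{j,r}\cdot x_i\le\bar w_j\cdot u_{c(i)}+k^{-2}\lambda\quad(i\notin I_j).$$

*Proof.* At a live step, two neurons of one head receive the same update from their own cluster. Since $z\mapsto\mathbb 1(z\ge0)$ is monotone, the remaining terms give $(w_{j,r}-w_{j,r'})\cdot(D_{j,r}-D_{j,r'})\le0$. Also $\|D_{j,r}-D_{j,r'}\|\le2G$. The squared distance between the two neurons therefore stays below $(6sk)^2+4skS\le k^{-6}\lambda^2$.

The signs in (3) give
$$w_{j,r}\cdot\zeta_i\ge-2\nu S-s\quad(i\in I_j),\qquad w_{j,r}\cdot\zeta_i\le2\nu S+s\quad(i\notin I_j). \tag{6}$$
Since $\nu S\le15k^{-3}\lambda$, the claims follow. $\square$

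**Lemma B.3 (Margin).** If $sT\ge k^2$, then
$$\mathrm{mar}(W^T)\ge\lambda-\log k-3\log\lambda-k^{-2}\lambda\ge\max\big\{\lambda/3,\ (1-4k^{-2})\lambda-7\log k\big\}.$$

*Proof.* Let $\theta=10k\lambda^2/(sT)$. Then $2e^{-\lambda}\le\theta\le20k\lambda^2e^{-\lambda}$, so $\theta\lambda=o(1)$. We first show that $L^T\le2\theta$.

By Lemma B.1, there is a last $t_0\in\{1,\dots,T\}$ with $L^{t_0}\le\theta$. Suppose $t_0<T$, and set
$$V=(1-36s\theta)W^{t_0}+36s\theta\cdot3\lambda U^\circ .$$
Convexity gives $L(V)\le\theta-18s\theta^2$. Both $V$ and $W^{t_0+1}$ are within $o(1)$ of $W^{t_0}$.

We claim that $\|W^t-V\|\le\|W^{t_0+1}-V\|$ for $t_0<t\le T$. If this holds at $t$, every exponent in $L^t$ is within $o(1)$ of its value at $t_0$. Hence $\theta<L^t\le2\theta$. The middle expression in (5) is then at most $-36s^2\theta^2+36s^2\theta^2=0$, which gives the claim at $t+1$. Thus $L^T\le2\theta$.

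For $l\ne j$, Jensen's inequality over $I_j$ now gives
$$0.9\log\big(1+e^{f_l(\bar x_j)-\bar w_j\cdot\bar x_j}\big)\le2\theta .$$
Therefore $\bar w_j\cdot\bar x_j-f_l(\bar x_j)\ge\log\frac1{3\theta}\ge\lambda-\log k-3\log\lambda$. Replacing $\bar x_j$ by $u_j$ costs at most $4k^{-3}\|W^T\|\le k^{-2}\lambda$. The last inequality of the lemma uses $\log k\le\lambda/2$ and $\log\lambda\le2\log k+k^{-2}\lambda$. $\square$

**Lemma B.4 (Early Times).** For any $\epsilon$-coherent distribution:

1. If $\epsilon\lambda\le\frac1{416}\log(1/\epsilon)$, then $\|W^t_j\|\le9\lambda$ and $M^t_j\le\lambda$ for all $j,t$.
2. If $\epsilon\lambda\le1/200$, then $M_j^t\le1$ for all $j,t$.

*Proof.* Evaluate (3) at $x_i$ with $i\notin I_j$. Samples from the cluster of $x_i$ contribute nonpositively, so $M_j^t\le2\epsilon(A_j^t+B_j^t)+s$. Liveness gives $q_j^t\ge A_j^t/2-2\epsilon B_j^t-1$. Together these yield
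$$M_j^t\le4\epsilon q_j^t+3\epsilon B_j^t+5\epsilon. \tag{7}$$

We prove item 1 by induction on $t$. At each step from $1$ to $t-1$,
$$\langle D_j,W_j-4\lambda u_j\rangle\le\omega\sum_{i\in I_j}(1-p_j(x_i))(f_j(x_i)-3\lambda)+\omega\sum_{i\notin I_j}p_j(x_i)\big(8\epsilon\lambda-f_j(x_i)\big).$$
The induction hypothesis gives $1-p_j(x_i)\le ke^{\lambda-f_j(x_i)}$ for $i\in I_j$. Since $ze^{-z}\le1$, the first term is at most $1.1ke^{-2\lambda}\le e^{-\lambda}$.

Split $B_j^t=B^{\rm lo}+B^{\rm hi}$, where $B^{\rm lo}$ collects the sample–time pairs with $f_j(x_i)\le208\epsilon\lambda$. All pairs at time $0$ are of this kind. By (4),
$$\epsilon B^{\rm lo}\le\epsilon e^{208\epsilon\lambda}\frac S{k-1}\le16\sqrt\epsilon\,\lambda\le\frac\lambda{100}.$$
Expanding the squared distance and summing over steps gives
$$\|W_j^t-4\lambda u_j\|^2+400\epsilon\lambda B^{\rm hi}\le(4\lambda+3sk)^2+2+16\epsilon\lambda B^{\rm lo}+4skS\le17\lambda^2 .$$
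Hence $\|W_j^t\|\le9\lambda$ and $\epsilon B^{\rm hi}\le\lambda/20$. Now (7) gives $M_j^t\le\lambda$.

Under the hypothesis of item 2, item 1 applies. If $M_j\le1$ before step $t$, then (4) gives $B_j^t\le eS/(k-1)\le44\lambda$. By (7), $M_j^t\le168\epsilon\lambda+5\epsilon\le1$. $\square$

**Lemma B.5 (Stars).** For a star distribution, $|q_j^t|\le200\lambda$ for all $j,t$. If $sT\le k^2$, then also $M_j^t\le\epsilon|q_j^t|+1/2$.

*Proof.* Let $\Gamma_{jl}=u_j\cdot u_l$, so that $\Gamma_{jl}\ge-3/k$. For $l,l'\ne j$, we claim that
$$\Gamma_{ll'}-\Gamma_{jl}\Gamma_{jl'}\ge-6/k .$$
This is clear if $l=l'$ or if the three indices are not in one star. Otherwise, let $g\in[\epsilon^2-3/k,\epsilon^2]$ be the inner product of two spokes. The left side is then $g-\epsilon^2$, $\epsilon(1-g)$ or $g(1-g)$, and the claim follows.

The vector $u_l-\Gamma_{jl}u_j$ is orthogonal to $u_j$. Pairing it with (3) gives $\bar w^t_j\cdot u_l\le\epsilon|q^t_j|+6B^t_j/k+2\nu S+s$. By Lemma B.2,
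$$M_j^t\le\epsilon|q_j^t|+6B_j^t/k+2k^{-2}\lambda. \tag{8}$$

Let $Q=\max_{j,t}|q_j^t|$. By (8), every $M_j^t$ is at most $\bar M=\epsilon Q+91\lambda$. One step increases $q_j$ by at most $s(2a_j+4b_j/k)\le1$. Whenever $q_j\ge\bar M+3\lambda$, Lemma B.2 gives $a_j\le1.1ke^{-2\lambda}\le e^{-\lambda}$. Summing from the last step at which $q_j<\bar M+3\lambda$, we obtain
$$q_j^t\le\bar M+3\lambda+3+4S/k\le\epsilon Q+155\lambda .$$
Since $q_j^t\ge-\lambda$, this gives $Q\le200\lambda$.

If $sT\le k^2$, then $\lambda\le3\log k$, so $\epsilon Q\le\frac13\log k$. As long as $B_j\le k^{3/4}$, (8) gives $M_j\le\frac12\log k$. Then (4) bounds the next value of $B_j$ by $\sqrt kS/(k-1)\le k^{3/4}$. By induction $B^t_j\le k^{3/4}$ throughout, and (8) gives the second claim. $\square$

### B.2 Dynamics at All Times

**Proposition B.6.** If $\epsilon\le c_0/\log k$, or if the distribution is a star distribution, then every step $t\ge1$ is live.

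*Proof.* Step 1 is live by Lemma A.2. Suppose steps $1,\dots,T$ are live, and fix a head $j$. One step changes a pre-activation by at most $4sk<1$.

If $sT\ge k^2$, then $q_j^T\ge\lambda_T/3$ by Lemma B.3. By Lemma B.2, all pre-activations of head $j$ on $I_j$ are at least $1$, so they remain positive. The same holds if $sT<k^2$ and $q_j^T\ge2$.

It remains to treat $sT<k^2$ and $|q_j^T|\le2$. Here $\lambda_T\le3\log k$, and Lemma B.4(2) or Lemma B.5 gives $M_j^T\le1$. Since $p_j\le e^{f_j}/k$, we get $b_j^T\le e$. The mean of $f_j$ over $I_j$ is $\bar w_j\cdot\bar x_j\le3$. At least two thirds of these samples therefore have $f_j\le9$, so $a_j^T\ge1/2$. Each pre-activation of head $j$ on $I_j$ then increases by at least $s(0.9a_j^T-2\epsilon b_j^T)>0$. $\square$

**Lemma B.7 (Tracking).** Suppose all steps $t\ge1$ are live and $U$ is a $\gamma$-reference. If $sT\ge k^2$ and $\lambda=\lambda_T$, then
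$$\Big\|W^T-\frac\lambda\gamma U\Big\|^2\le\frac{1-\gamma}{\gamma^2}\|U\|^2\lambda^2+C\Big(k\lambda\log k+\frac{\lambda^2}k\Big).$$

*Proof.* Put $z_t=\lambda_t+2\log k$, $V^t=z_tU/\gamma$, $\delta_t=z_{t+1}-z_t$ and $P_t=\|W^t-V^t\|^2$. Let $T_1$ be the first step with $sT_1\ge k^2$. Lemma B.1 gives $P_{T_1}\le Ck\log^2k$.

Let $T_1\le t<T$. By (P), $L(V^t)\le k^2e^{-z_t}=e^{-\lambda_t}$. Also $se^{-\lambda_t}\le2\delta_t$. So (5) gives
$$\|W^{t+1}-V^t\|^2\le P_t+4\delta_t .$$
Let $E=9\log k+4k^{-2}\lambda$. By (D) and Lemma B.3, $\langle W^{t+1},U\rangle\ge(z_{t+1}-E)\|U\|^2$. Since $2\delta_tz_{t+1}\ge z_{t+1}^2-z_t^2$,
$$\begin{aligned}
P_{t+1}-\|W^{t+1}-V^t\|^2&=\frac{z_{t+1}^2-z_t^2}{\gamma^2}\|U\|^2-\frac{2\delta_t}\gamma\langle W^{t+1},U\rangle\\
&\le\frac{1-\gamma}{\gamma^2}\|U\|^2(z_{t+1}^2-z_t^2)+8kE\delta_t .
\end{aligned}$$
Summing over $t$ gives
$$P_T\le\frac{1-\gamma}{\gamma^2}\|U\|^2z_T^2+Ck\log^2k+(4+8kE)\lambda .$$
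Replacing $z_T$ by $\lambda$, both on the right and in $V^T$, changes each side by $O(k\lambda\log k)$. $\square$

## Appendix C: Proofs of the Main Theorems

In C.1–C.3, Proposition B.6 applies and $\lambda=\lambda_T\ge4\log k$. Write $W=W^T$.

Call a test point $x=u_j+\zeta$ *typical* if $|w_{l,r}\cdot\zeta|\le\nu\|w_{l,r}\|$ for all neurons. This has probability $1-e^{-\Omega(d^{1/5})}$. For a typical point, $|f_l(x)-f_l(u_j)|$ and $|\bar w_l\cdot\zeta|$ are at most $k^{-3}\lambda$. Thus, for $l\ne j$ and any perturbation $\rho$,
$$f_j(x+\rho)-f_l(x+\rho)\ge\mathrm{mar}(W)-2k^{-3}\lambda-(\|W_j\|+\|W_l\|)\|\rho\|. \tag{9}$$
If one logit exceeds all logits of the opposite binary class by at least $\log k$, it determines the prediction. By Lemma B.3, a typical point of cluster $j$ is therefore classified correctly under $\rho$ whenever
$$\big(\|W_j\|+\max_l\|W_l\|\big)\|\rho\|\le\lambda/3. \tag{10}$$

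### C.1 Proof of Theorem 4.1

Item 1 is (10) with $\rho=0$.

For either star distribution, let $\Delta=W-\lambda U^\star$ and $H=\|U_o^\star\|\ge\sqrt{\epsilon k/3}$. Lemmas A.4 and B.7 give $\|\Delta\|^2\le C(k\lambda\log k+\lambda^2/k)$. Therefore
$$\psi:=\frac{\|\Delta\|}{\lambda H}\le C\sqrt{\frac{\log k}{\epsilon\lambda}+\frac1k}. \tag{11}$$
Since $h=O(1)$, this proves item 2. We choose the constant in the theorem large enough that $\psi\le1/4$.

**The attack.** Let $x$ be a typical point of cluster $j$, and let $o$ be a hub of the opposite label. For $R>0$, set $\rho=RU_o^\star/H^2$, which has norm $R/H$. Then
$$f_o(x+\rho)\ge\bar w_o\cdot(x+\rho)\ge\bar w_o\cdot u_j-k^{-3}\lambda+(1-\psi)\lambda R .$$
Lemmas B.2 and B.3 give $f_l(u_j)\le f_j(u_j)=q_j$ for all $l$. For $l\ne o$ we have $U_l^\star\cdot\rho\le0$, so
$$f_l(x+\rho)\le q_j+k^{-3}\lambda+\psi\lambda R .$$
Hence $x+\rho$ is misclassified provided that
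$$(1-2\psi)\lambda R\ge q_j-\bar w_o\cdot u_j+2k^{-3}\lambda+\log k. \tag{12}$$

**The hub nearly ignores the other star.** Consider the two-star distribution, and let $w$ be a neuron of head $o$. With the coefficients from (3), put $\hat w=\sum\sigma_iu_{c(i)}$, summed over the samples of the other star. For each center $u_l$ of that star, $|w\cdot u_l-\hat w\cdot u_l|\le\nu S+s$ at all steps up to $T$.

If $w$ is active on a sample $x_i$ of that star, then (6) gives $\hat w\cdot u_{c(i)}\ge-Ck^{-3}\lambda$. One step therefore increases $\|\hat w\|^2$ by at most $Ck^{-3}\lambda sb_o+s^2b_o^2$. Summing from $\hat w^0=0$ gives
$$\|\hat w\|^2\le Ck^{-3}\lambda S+skS\le Ck^{-2}\lambda^2 .$$
In particular, $|\bar w_o\cdot u_j|\le\lambda$.

Together with Lemma B.5, this bounds the right side of (12) by $202\lambda$. So $R=404$ succeeds on every typical point, with $\|\rho\|\le C/\sqrt{\epsilon k}$. This proves item 3. $\square$

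### C.2 Proof of Theorem 4.3

In the range of item 1, Lemma B.4 gives $\|W_l\|\le9\lambda$ for all $l$. Then (10) holds for $\|\rho\|\le1/60$. This also proves item 2 in that range, since $\alpha\le1\le\epsilon k$.

For all times, Lemma B.7 with $U^\circ$ and $\gamma=1-\epsilon-2\nu$ gives
$$\sum_l\Big\|W_l-\frac\lambda\gamma u_l\Big\|^2\le\lambda^2\Big(\frac{\epsilon k}{\gamma^2}+\frac{Ck\log k}\lambda+\frac Ck\Big). \tag{13}$$
Beyond the range of item 1, we have $k\log k/\lambda\le\epsilon k/(c_0\alpha)$. So $\max_l\|W_l\|\le C\lambda\sqrt{\epsilon k/\alpha}$, and (10) gives item 2. $\square$

### C.3 Proof of Theorem 4.4

**Item 1.** The right side of (13) is $(1+o(1))\epsilon k\lambda^2$. Every head therefore has norm at most $(1+o(1))\lambda\sqrt{\epsilon k}$. Moreover, all but at most $2\epsilon k=o(k)$ heads have norm at most $3\lambda$. By Lemma B.3, $\mathrm{mar}(W)\ge(1-o(1))\lambda$.

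Take a typical point whose own head has norm at most $3\lambda$, and let $\|\rho\|\le(1-a)/\sqrt{\epsilon k}$. The right side of (9) is at least $(a-o(1))\lambda>\log k$, so the prediction is correct.

**Item 2.** Here $H=(1+o(1))\sqrt{\epsilon k}$. By (11), $\psi=o(1)$, so $\|\Delta\|^2=o(\epsilon k\lambda^2)$. Put $\bar\Delta_o=\bar w_o-\lambda U_o^\star$. The Gram matrix of the $v_j$ has norm at most $2$, so $\sum_j(\bar\Delta_o\cdot v_j)^2\le2\|\Delta\|^2$. Consequently, all but $o(k)$ spokes satisfy
$$\|\Delta_j\|\le\sqrt\epsilon\,\lambda\qquad\text{and}\qquad|\bar\Delta_o\cdot v_j|\le\sqrt\epsilon\,\lambda .$$
For these spokes, $q_j=(1+o(1))\lambda$. Since $U_o^\star\cdot u_j=0$, Lemma B.5 also gives
$$\bar w_o\cdot u_j=\epsilon(q_o-\lambda)+\phi\,\bar\Delta_o\cdot v_j=o(\lambda).$$
So (12) holds with $R=1+a/2$, and then $R/H\le(1+a)/\sqrt{\epsilon k}$. The attack succeeds on a $1-o(1)$ fraction of the binary class that does not contain the hub. $\square$

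### C.4 Proof of Theorem 4.5

Item 2 is part of Theorem 4.1. For item 1, absorb the bias by appending a coordinate $1$ to each input, and rescale as in A.1.

Put $\kappa=\epsilon^2/2$. By Proposition A.1, all training inputs have norm at most $2$. Inner products between training points lie in $[\kappa,4]$ for equal labels, and in $[-4\nu,4\nu]$ for opposite labels. Call a labeled point *good* if it satisfies these bounds against all training points and has norm at most $2$. A fresh sample is good with probability $1-e^{-\Omega(d^{1/5})}$.

Let $s'=\eta d/m$. Initial neurons have norm at most $s'k^{-3}$. With $g_i=1/(1+e^{y_if(x_i)})$, one step adds
$$\frac{s'}n\sum_i yy_i\,g_i\,\mathbb 1(w_{y,r}\cdot x_i\ge0)\,x_i$$
to $w_{y,r}$. Define
$$Z_y^t=\frac{s'}n\sum_{t'<t}\ \sum_{i:\,y_i=y}g_i^{t'},\qquad K=40/\kappa .$$

We prove two statements by induction on $t\ge1$: that $Z^t_{-y}\le KZ^t_y$ for both labels $y$, and that each neuron is active on all training points of its own label.

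Each label covers between $45\%$ and $55\%$ of the sample, and $g_i^0=1/2+o(1)$. Hence $Z_y^1\in[s'/5,s'/3]$, which gives the first statement at $t=1$. By the initialization assumption, the points of label $y$ that activate neuron $(y,r)$ at time $0$ account for at least a third of $Z_y^1$.

Suppose the first statement holds at step $t$, and the second at steps $1,\dots,t-1$. For a good point $x$ with label $y$, the inner-product bounds give
$$(\kappa/3-o(1))Z_y^t\le w^t_{y,r}\cdot x\le(4+o(1))Z_y^t,\qquad w^t_{-y,r}\cdot x\le o(1)Z_y^t .$$
This proves the second statement at step $t$. It also gives
$$\kappa Z_y^t/4\le yf(x)\le5Z_y^t. \tag{14}$$

There are now two cases.

- If $Z^t_{-y}\ge KZ^t_y/2$, then by (14) every training margin in class $-y$ is at least every training margin in class $y$. The increment of $Z_{-y}$ is then at most twice that of $Z_y$.
- Otherwise, $Z_{-y}^{t+1}\le KZ_y^t/2+s'\le KZ_y^t$.

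In both cases the first statement holds at step $t+1$, which completes the induction.

Finally, every neuron has norm at most $2(Z^t_{+1}+Z^t_{-1})+s'k^{-3}\le3KZ^t_y$. So $f$ is $6KZ^t_y$-Lipschitz. By (14), every good point is classified correctly throughout the ball of radius $\kappa/(25K)=\epsilon^4/4000$. Undoing the rescaling multiplies this radius by $\sqrt d$. $\square$
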